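# The Approximability of Stochastic Set Cover with Bounded Sets is $(\log\log n)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Kletenik proved a $k(\ln R_1+1)$ bound for Stochastic Submodular Cover with $k$ states, and asked whether the factor $k$ can be dropped. For Stochastic Set Cover with $n$ items, $Q$ elements and sets of size at most $R$, this would give the classical bound $\ln R+1$. The best published bound that does not depend on $k$ is $\ln Q+1$, even when $R=1$. We show that for fixed $R$ the right answer is neither constant nor logarithmic. We give a randomized $O((\log R+\log\log n)\log\log Q)$-approximation algorithm for any number of states. We also prove that, already for $R=1$, the optimum is NP-hard to approximate within any constant. Under a slightly stronger assumption, it is hard to approximate within $(\log\log n)^{\varepsilon}$ for some $\varepsilon>0$.

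## 1. Introduction

In Stochastic Set Cover (Goemans & Vondrák, 2006), each of $n$ items has a cost and holds an independent random subset of a universe of $Q$ elements. The subset is revealed only when we pay for the item. We choose items adaptively until the universe is covered, and wish to minimize the expected cost. This is the basic special case of the Stochastic Submodular Cover (StSuC) problem of Golovin and Krause (2011).

For deterministic covering, the greedy algorithm has ratio at most $\ln R+1$, where $R$ is the largest utility of a single item (Chvátal, 1979; Wolsey, 1982). This is essentially optimal (Trevisan, 2001). In particular, bounded sets give a constant ratio.

Two kinds of bounds are known for the stochastic problem. The first depends on $Q$. Im, Nagarajan, and van der Zwaan (2016) proved an $O(\log Q)$ bound, and Adaptive Greedy achieves $\ln Q+1$ (Parthasarathy, 2018; Hellerstein, Kletenik, & Parthasarathy, 2021). The second depends on $R$, but also on the number $k$ of states of an item. Deshpande, Hellerstein, and Kletenik (2016) proved a $k(\ln R+1)$ bound. Hellerstein and Kletenik (2018) refined it to $k(\ln R_1+1)$, where $R_1\le R$ for integer utilities, and asked whether Adaptive Greedy achieves $\ln R_1+1$. Their other bound, $\ln R_E+1$, depends on the probabilities and can be arbitrarily large when $R=1$.

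Behind their question is a more basic one: how well can *any* efficient algorithm do when each item covers little? We answer it for Stochastic Set Cover, up to a polynomial.

- There is a randomized $O((\log R+\log\log n)\log\log Q)$-approximation algorithm, for any $k$ (Theorem 1). For fixed $R$ and polynomially many items, this improves the $\ln Q+1$ bound exponentially.
- Even for $R=1$, no constant ratio is achievable unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Ratio $(\log\log n)^\varepsilon$ is not achievable unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(t^{O(\log\log\log t)})$ (Theorem 2).

Under the latter assumption, the best ratio for every fixed $R$ is therefore $(\log\log n)^{\Theta(1)}$. The lower bound also shows that no efficient StSuC algorithm has a ratio depending only on $R_1$. By contrast, the deterministic problem with $R=1$ is trivial.

The main step in the upper bound is a structural lemma. After one non-adaptive batch of items, whose cost is comparable to the optimum, covering the remaining elements *separately* loses only a factor $O(R\log(nQ))$. The main step in the lower bound is a construction in which independent items enforce precedence constraints.

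We use several earlier ideas. Our multiplicative update is adapted from online set cover (Alon, Awerbuch, Azar, Buchbinder, & Naor, 2009), with a shift as in Buchbinder, Chen, and Naor (2014). Oversampling followed by repair is the alteration method (Srinivasan, 2001). The doubling argument follows Im et al. (2016). The string product in Section 4.1 is due to Jiang and Li (1995).

The closest earlier doubly logarithmic bound is that of Crutchfield, Dzunic, Fineman, Karger, and Scott (2008), for scheduling on unreliable machines. We borrow their exponential thresholds in Section 4.3. Their algorithm reuses machines without limit, whereas an item can be chosen only once. Recently, Brody, Diwan, Hellerstein, and Lidbetter (2026) gave an $O(\log Q)$ bound for a non-adaptive version of the case $R=1$.

Two questions remain open. One is the exact exponent of $\log\log n$, which lies between $\varepsilon$ and 2. The other is whether the upper bound extends to all submodular utility functions.

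## 2. Definitions and Background

Let $\mathcal U$ be a universe of $Q$ elements. Item $j\in\{1,\dots,n\}$ has a cost $c_j>0$ and a random *state* $X_j\subseteq\mathcal U$ with $|X_j|\le R$. The states are independent. Each takes at most $k$ values, and the distributions are given explicitly. The states always cover $\mathcal U$, so $Q\le nR$. Let $p_{ju}=P(u\in X_j)$.

A *strategy* chooses items one at a time, each at most once, and observes their states. It stops when $\mathcal U$ is covered. We write $\mathsf{OPT}$ for the minimum expected cost of a strategy. An $\alpha$-approximation algorithm executes, in polynomial time, a strategy of expected cost at most $\alpha\,\mathsf{OPT}$. Inside $O(\cdot)$, logarithms are taken to be at least 1.

We use two elementary facts. The first is the *Neighbor Property* of Deshpande et al. (2016): whether a strategy chooses $j$ does not depend on $X_j$. The second is that, however items are chosen,

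$$P\Big(\text{at some time } u \text{ is uncovered and} \sum_{j\text{ chosen}}p_{ju}\ge s\Big)\le e^{-s}. \tag{1}$$

This holds because $\mathbf 1[u\text{ uncovered}]\exp(\sum_{j\text{ chosen}}p_{ju})$ is a non-negative supermartingale.

Adaptive Greedy chooses the item with the largest expected new coverage per unit cost. The following example shows why we need a different algorithm.

**Example 1.** Take blocks $i=1,\dots,k$ of sizes $2^i$, and let $Q_i=2+\dots+2^i$, so that $Q=Q_k$. For each way of picking one element per block, include many unit-cost items that yield the $i$th pick with probability $2^i/Q$. Each element of block $i$ can also be covered with certainty at cost $Q/(2Q_i)$. Adaptive Greedy uses only the latter items, from block $k$ downward, and pays at least $kQ/4$. Using the former items, aimed at uncovered elements, finishes block $i$ in a time with mean $Q$ and variance at most $Q^2/2^i$. Hence $\mathsf{OPT}=O(Q)$, and the greedy ratio is $\Omega(\log Q)$ although $R=1$.

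## 3. The $O((\log R+\log\log n)\log\log Q)$ Bound

The algorithm works in rounds with doubling budgets. Until Section 3.3 we fix a budget $B$ and a deterministic strategy $\sigma$, which is used only in the analysis. Let $G$ be the event that $\sigma$ costs at most $B$, and let $\delta=1-P(G)$. Stop $\sigma$ just before its cost would exceed $B$, and let $F$ be the set of items it has chosen. Thus $c(F)\le B$ always, and $F$ covers $\mathcal U$ on $G$.

### 3.1 The Structural Lemma

We begin with a concentration bound.

**Lemma 1.** *Suppose items are chosen one at a time. For each $u\in\mathcal U$, let $Y_u(t)$ be a martingale with values in $[0,b]$. Suppose that, given the past, $Y_u(t+1)$ depends only on whether $u$ lies in the state of the next item. Let*

$$\Xi=\max_t\Big(\sum_uY_u(t)-2\sum_uY_u(0)\Big)^+ .$$

*Then $P(\Xi>22Rbs)\le e^{-s}$ for all $s>0$.*

*Proof.* Let $\psi(y)=y-y^2/(4b)$. On $[0,b]$, the function $\psi$ is 1-Lipschitz and $3y/4\le\psi(y)\le y$.

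Consider a step that chooses $j$, and write $p_u=p_{ju}$. The increment of $Y_u$ is $g_u(p_u-\mathbf 1[u\in X_j])$, where $g_u$ is determined by the past and $|g_u|\le b$. Let $V=\sum_ug_u^2p_u(1-p_u)$. The increment of $\sum_u\psi(Y_u)$ is then $Z-V/(4b)$, where

$$Z=\sum_uh_u(p_u-\mathbf 1[u\in X_j])\qquad\text{with } |h_u|\le|g_u|.$$

Split $Z$ into the terms with $p_u\le1/2$ and the rest. Since $|X_j|\le R$, Cauchy–Schwarz bounds the variance of the first part by $R\sum_{p_u\le 1/2}h_u^2p_u$. The second part has at most $2R$ terms, so its variance is at most $2R\sum_{p_u>1/2}h_u^2p_u(1-p_u)$. Hence $E[Z^2]\le4RV$.

Also $|Z|\le2Rb$. For $\eta=1/(16Rb)$ we therefore have

$$E[e^{\eta Z}]\le e^{4\eta^2RV}=e^{\eta V/(4b)}.$$

So $\exp(\eta\sum_u\psi(Y_u))$ is a supermartingale. With probability at least $1-e^{-s}$, the sum $\sum_u\psi(Y_u)$ never exceeds its initial value by more than $16Rbs$. The lemma follows from $3y/4\le\psi(y)\le y$. □

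The *price* of element $u$ at item $j$ is $\pi_{ju}=c_j/p_{ju}$. The *list* of $u$ orders the items by increasing price, with ties broken in a fixed way. Let $\theta_u=\min\{\pi_{ju}:u\in X_j\}$. Going down the list until $u$ is covered has expected cost $E[\theta_u]$. The next function bounds the sum of these costs, with prices truncated at $2B$, that remains after a random batch.

Let $J(u,\theta)=\{j:\pi_{ju}>\theta,\ 0<p_{ju}\le1/2\}$. For such $j$, let $a_{ju}=-\ln(1-p_{ju})$, so that $a_{ju}\le\min(2p_{ju},\ln2)$. For $y\in[0,1]^n$, define

$$\Phi(y)=\sum_u\int_0^{2B}P(\theta_u>\theta)\,\exp\Big(-\sum_{j\in J(u,\theta)}a_{ju}y_j\Big)\,d\theta .$$

The integrand is piecewise constant in $\theta$, so $\Phi$ is an explicit convex function of $y$.

**Lemma 2.** *If $\delta\le1/4$, there is a $y\in[0,1]^n$ with $c\cdot y\le8B$ and $\Phi(y)=O(BR\log(nQ))$.*

*Proof.* Let $q_j=P(j\in F)$ and $y_j=\min(1,8q_j)$. Then $c\cdot y\le8B$. For a pair $z=(u,\theta)$, define

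$$I_z=\{j:\pi_{ju}\le\theta\}\cup\{j\in J(u,\theta):y_j=1\},$$

$$J_z=\{j\in J(u,\theta):y_j<1\},\qquad T_z=8\sum_{j\in J_z}a_{ju}q_j .$$

The integrand of $\Phi(y)$ at $z$ is $\phi_z=e^{-T_z}\prod_{j\in I_z}(1-p_{ju})$. Pairs with $\phi_z<1/Q$ contribute at most $2B$ in total, and we discard them. The remaining pairs have $T_z\le\ln Q$. Write $\int$ for summation over $u$ and integration over $\theta$, restricted to these pairs. It suffices to bound

$$A=\int(T_z+1)\phi_z .$$

Follow $\sigma$ as it chooses $F$. A chosen item is *counted* for $z$ if it lies in $J_z$ and the values $a_{ju}$ of the previously counted items sum to less than $T_z+1$. Let $s_z(t)$ be the sum of $a_{ju}$ over the items counted by time $t$.

Set $M_z(t)=0$ if $u$ has appeared in a counted item or in a chosen item of $I_z$. Otherwise set

$$M_z(t)=e^{s_z(t)-T_z}\prod_{j\in I_z\text{ not yet chosen}}(1-p_{ju}).$$

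Choosing a counted item or an item of $I_z$ multiplies $M_z$ by $\mathbf 1[u\notin X_j]/(1-p_{ju})$. Thus $M_z$ is a martingale with $M_z(0)=\phi_z$ and $M_z\le2e<6$. Let $M_z^*$ and $s_z^*$ denote the final values. Then $A=E\int(T_z+1)M_z^*$.

Suppose that $G$ occurs, $M_z^*>0$ and $s_z^*<T_z+1$. Then every chosen item of $J_z$ was counted, so $u$ is covered by some $j\in F$ outside $I_z\cup J_z$. This item has $p_{ju}>1/2$ and $\theta<\pi_{ju}<2c_j$. Such pairs $z$ have total measure at most $\sum_{j\in F}2Rc_j\le2RB$. Therefore

$$A\le E\int s_z^*M_z^*+E\Big[\mathbf 1_{\bar G}\int(T_z+1)M_z^*\Big]+12RB(\ln Q+1). \tag{2}$$

To bound the first term, let $Z_j(t)=\int\mathbf 1[j\in J_z]\,a_{ju}M_z(t)$. Whether $j$ is counted is known before its state is seen. By the martingale property, we may replace $M_z^*$, in the contribution of $j$, by its value just before $j$ is chosen. Hence

$$E\int s_z^*M_z^*\le E\sum_{j\in F}\max_tZ_j(t).$$

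Since $j\in J_z$ requires $\theta<\pi_{ju}$, each element contributes at most $6a_{ju}\pi_{ju}\le12c_j$ to $Z_j$. Lemma 1 and a union bound over $j$ give $\max_tZ_j(t)\le2Z_j(0)+\Xi_j$, where $E[\max_j\Xi_j/c_j]=O(R\log n)$. As $c(F)\le B$, the first term of (2) is at most

$$2\sum_jq_jZ_j(0)+O(BR\log n)=\frac14\int T_z\phi_z+O(BR\log n).$$

To bound the second term, apply Lemma 1 to $\int(T_z+1)M_z(t)$. Each element contributes at most $12B(\ln Q+1)$. So this term is at most $2\delta A+O(BR\log Q)$.

Thus (2) gives $A\le\frac14A+\frac12A+O(BR\log(nQ))$, and the lemma follows. □

### 3.2 One Round

Define

$$\gamma=\lceil2\ln(R\ln(3nQ))\rceil,\qquad\Lambda=\lceil2\ln(100Q)\rceil,\qquad W=100B\lceil\log_2(\Lambda+2)\rceil .$$

A round maintains a vector $x\ge0$ indexed by items. For any such vector, let $m_u(x)=\sum_{j\text{ unchosen}}p_{ju}x_j$.

The operation $\mathrm{Raise}(\Delta)$ goes through the unchosen items $j$ and adds $\Delta_j$ to $x_j$. If now $x_j\ge1/2$, it chooses $j$. Otherwise it chooses $j$ with probability $\min(1,\gamma\Delta_j)$.

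The round also uses the following LP, which has one variable for each currently unchosen item:

$$\text{minimize } c\cdot z\quad\text{subject to}\quad m_u(z)\ge1\text{ for all uncovered }u,\qquad0\le z_j\le1/\Lambda .$$

Suppose the LP has no solution of cost at most $4B$. By duality, we can then compute weights $w_u\ge0$ on the uncovered elements such that

$$\sum_uw_u-\frac1\Lambda\sum_{j\text{ unchosen}}h_j>4B,\qquad\text{where } h_j=\Big(\sum_uw_up_{ju}-c_j\Big)^+. \tag{3}$$

In that case let $v_j=h_j/(c_j\sum_uw_u)$ for unchosen $j$, and $v_j=0$ for chosen $j$.

> **Algorithm 1: Round($B$)**
>
> 1. Minimize $\Phi(y)$, up to additive error $B$, over $y\in[0,1]^n$ with $c\cdot y\le8B$. Choose each item $j$ independently with probability $\min(1,2y_j)$. Set $x\leftarrow0$.
> 2. While some element is uncovered, execute the first rule that applies.
>    - **(a)** If some uncovered element has price above $2B$ at every unchosen item, fail.
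>    - **(b)** If some uncovered $u$ has $m_u(x)\ge1$, choose the first unchosen item on the list of $u$. Call this a *private step* for $u$.
>    - **(c)** If rule (d) has already been executed, fail.
>    - **(d)** If the LP has a solution $z$ of cost at most $4B$, call $\mathrm{Raise}(2z)$.
>    - **(e)** Compute $v$. Take the largest step size $\eta$ such that all $\eta v_j\le1$ and all step sizes so far sum to at most $W$. Call $\mathrm{Raise}(\Delta)$ with $\Delta_j=\eta v_j(x_j+1/\Lambda)$. If the step sizes now sum to $W$, fail.

Rule (e) multiplies $x_j+1/\Lambda$ by $1+\eta v_j$, which lies between $2^{\eta v_j}$ and 2. Unchosen items have $x_j<1/2$. So, summing over the executions $t$ of rule (e), every item satisfies

$$\sum_t\eta^tv_j^t\le\log_2(\Lambda+2). \tag{4}$$

Every execution of (e) except possibly the last has $\eta v_j=1$ for some $j$. Step 1 is a convex program. Hence the round takes polynomial time.

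**Lemma 3.** *The round fails with probability at most $4\delta+0.03$.*

*Proof.* Condition on the history $\mathcal H$ of the round at some point. The unchosen items still have independent states with their original distributions. On $G$, every uncovered $u$ lies in the state of some item of $F$ that the round has not chosen. By the Neighbor Property,

$$P(G\mid\mathcal H)\le\sum_{j\text{ unchosen}}p_{ju}\,P(j\in F\mid\mathcal H). \tag{5}$$

If rule (a) applies to $u$, then $p_{ju}<c_j/(2B)$ for every unchosen $j$. So (5) gives $P(G\mid\mathcal H)\le1/2$. Failure in (a) therefore has probability at most $2\delta$.

Just before rule (d) is executed, every uncovered $u$ has $m_u(2z)\ge2$, and $2z_j\le2/\Lambda$. If rule (c) applies later, some uncovered $u$ has $m_u(2z)<1$. The chosen items must then satisfy $\sum_jp_{ju}>\Lambda/2$. By (1), failure in (c) has probability at most $Qe^{-\Lambda/2}\le0.01$.

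Now consider an execution of (e). By (3), each unchosen $j$ satisfies

$$\frac{\sum_uw_up_{ju}}{\sum_uw_u}\le c_jv_j+\frac{c_j}{4B}.$$

Averaging (5) with the weights $w_u$ gives

$$P(G\mid\mathcal H)-\frac14\le E\Big[\sum_{j\in F}c_jv_j\;\Big|\;\mathcal H\Big].$$

The step size is determined by $\mathcal H$. Multiply by it, sum over the executions, and take expectations. With $S=\sum_t\eta^t\le W$, inequality (4) yields

$$E\big[S\,(3/4-\mathbf 1_{\bar G})\big]\le B\log_2(\Lambda+2)\le W/100 .$$

Hence $P(S=W)\le\frac43(\delta+0.01)$. Adding the three bounds proves the lemma. □

**Lemma 4.** *If $\delta\le1/4$, the expected cost of the round is $O(B\gamma\log\Lambda)$.*

*Proof.* Step 1 has expected cost at most $16B$.

When rule (e) is executed, every uncovered $u$ has $m_u(x)<1$. So $\sum_jx_jh_j\le\sum_uw_u$. Together with (3), this gives $\sum_jc_jv_j(x_j+1/\Lambda)\le2$. Thus $c\cdot x\le2W+8B$ throughout the round. The calls to Raise have total expected cost at most $(\gamma+2)(2W+8B)$.

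It remains to bound the private steps. Let $D_{iu}$ be the event that a private step for $u$ chooses $i$ and that $u\in X_i$. A private step for $u$ that chooses $i$ costs $\pi_{iu}p_{iu}$ and covers $u$ with probability $p_{iu}$. So the expected cost of all private steps is $\sum_{u,i}\pi_{iu}P(D_{iu})$. By rule (a), only pairs with $\pi_{iu}\le2B$ contribute.

Let $K_{iu}$ be the event that $u$ is not covered in step 1 and that $i$ is the first item on its list whose state contains $u$. Then $D_{iu}\subseteq K_{iu}$. We claim that

$$P(D_{iu})\le e^{-\gamma/2}P(K_{iu}). \tag{6}$$

Condition on step 1, and on the states of $i$ and of the items before it on the list. This determines whether $K_{iu}$ holds. Let $L$ be the running sum of $p_{ju}\min(1,\gamma\Delta_j)$ over all increments given to items $j$ that come after $i$ on the list. Each such increment covers $u$ with conditional probability at least $p_{ju}\min(1,\gamma\Delta_j)$. So $\mathbf 1[u\text{ uncovered}]\,e^L$ is a supermartingale.

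When a private step for $u$ is about to choose $i$, we have $m_u(x)\ge1$ and $x_i<1/2$. The unchosen items after $i$ therefore have $\sum_jp_{ju}x_j\ge1/2$. All their increments had $\gamma\Delta_j<1$, so $L\ge\gamma/2$. The maximal inequality now gives (6).

For $p_{ju}\le1/2$ we have $1-p_{ju}\min(1,2y_j)\le e^{-a_{ju}y_j}$. Consequently,

$$\sum_{u,i:\,\pi_{iu}\le2B}\pi_{iu}P(K_{iu})\le\sum_u\int_0^{2B}P(\theta_u>\theta,\ u\text{ not covered in step 1})\,d\theta\le\Phi(y).$$

By (6), Lemma 2 and the choice of $\gamma$, the private steps have expected cost $O(B)$. □

### 3.3 Completing the Proof

Let $\alpha B$ be five times the bound of Lemma 4, so that $\alpha=O(\gamma\log\Lambda)$. Modify the round so that it also fails just before its cost would exceed $\alpha B$. By Lemma 3 and Markov's inequality, it now fails with probability at most $4\delta+1/4$. This bound is trivially true when $\delta>1/4$.

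Let $B_i=2^i\min_jc_j$. For $i=0,1,\dots$, run Round($B_i$) on the remaining items and elements, until $\mathcal U$ is covered. If $B_i$ reaches $\sum_jc_j$, choose all remaining items instead. There are polynomially many rounds.

Let $C^*$ be the random cost of an optimal deterministic strategy. Let $f_i$ be the probability that rounds $0,\dots,i$ all fail, with $f_{-1}=1$. To analyze round $i$, condition on the earlier rounds, and let $\sigma$ be the optimal strategy with the known states supplied for free. Its cost is at most $C^*$, so

$$f_i\le f_{i-1}/4+4P(C^*>B_i).$$

The expected total cost is at most $\alpha S$, where $S$ is the finite sum $\sum_iB_if_{i-1}$. Since $\sum_iB_iP(C^*>B_i)\le2\,\mathsf{OPT}$, we get

$$S=B_0+2\sum_iB_if_i\le\mathsf{OPT}+S/2+16\,\mathsf{OPT}.$$

Thus $S\le34\,\mathsf{OPT}$. Using $Q\le nR$ to bound $\gamma$, we obtain the following theorem.

**Theorem 1.** *Stochastic Set Cover with sets of size at most $R$, and any number of states, has a randomized $O((\log R+\log\log n)\log\log Q)$-approximation algorithm.*

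## 4. The $(\log\log n)^\varepsilon$ Lower Bound

We reduce from a gap version of Shortest Common Supersequence. We say that a word *contains* a string if the string is a subsequence of the word.

### 4.1 A Hard Family of Strings

We use the product of Jiang and Li (1995), thinned with expanders so that each letter occurs in few strings.

**Lemma 5.** *There are constants $\lambda\in(1,2]$ and $C\ge4$ with the following property. Given a 3SAT formula $\varphi$ and an integer $r\ge1$, one can construct in time $|\varphi|^{O(r)}$ a list $\mathcal S$ of strings over an alphabet $\Sigma$, and an integer $\ell$, such that:*

1. *Each string consists of $L$ distinct letters, and each letter occurs in exactly $d$ strings, where $L,d\le C^r$. Also $|\Sigma|\le\ell\le2^r|\Sigma|$.*
2. *If $\varphi$ is satisfiable, some word of length at most $\ell$ contains all the strings.*
3. *Otherwise, every word of length less than $\lambda^r\ell$ contains at most half of the strings.*

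*Proof.* Vertex cover in cubic graphs is APX-hard (Alimonti & Kann, 2000). In gap form, there is a constant $\epsilon\in(0,1)$ and a polynomial-time map from $\varphi$ to a cubic graph on a vertex set $V$ and a number $b\le|V|$. The minimum vertex cover has size at most $b$ if $\varphi$ is satisfiable, and at least $b+\epsilon|V|$ otherwise.

For each edge $\{a,a'\}$, form the *base strings* $aa'$ and $a'a$. There are $3|V|$ of them. Let $\ell_0=|V|+b$. Writing a vertex cover, then the other vertices, then the cover again gives a word containing all base strings. Conversely, in a word containing all base strings, every vertex occurs and the repeated vertices form a vertex cover.

Let $\lambda_0=1+\epsilon/4$ and $\beta=\epsilon/12$. Any missed base string can be appended at a cost of two letters. So if $\varphi$ is unsatisfiable, a word of length at most $\lambda_0\ell_0$ misses at least a $\beta$ fraction of the base strings.

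Next we define the *sampled $q$-tuples* of a list. Place on its entries a regular expander with normalized second singular value at most $1/(20q)$ and degree depending only on $q$. For each vertex, output all $q$-tuples of its neighbors. Every entry then occurs the same constant number of times in each coordinate. For any subset, the fraction of a random vertex's neighbors that lie in the subset differs from its density by at most $1/(20q)$ in expectation. Hence the fraction of sampled tuples in any product set is within $1/20$ of the density of that set.

Fix $\epsilon'>0$ with $\lambda=(1-\epsilon')\lambda_0>1$, and fix $q$ with $(1-\beta/5)^{\epsilon'q}\le2/5$. We use induction on $r$, starting at $r=0$ with a single one-letter string and $\ell=1$.

Suppose $(\mathcal S,\Sigma,\ell)$ has been built for $r$. Write $(a,s)$ for the string $s$ with every letter tagged by $a$. A *piece* is a string $(a,s)(a',s')$, where $aa'$ is a base string and $(s,s')$ is a sampled pair from $\mathcal S$. For each sampled $q$-tuple of pieces, tag the $i$th piece by $i$ and concatenate the $q$ pieces. These are the new strings, and the new value of $\ell$ is $q\ell_0\ell$.

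This step multiplies $L$ and $d$ by constants and $|\Sigma|$ by $q|V|$, which gives property 1. For property 2, replace each letter $a$ of the base word by the old word tagged with $a$, and concatenate $q$ tagged copies of the result.

For property 3, let $m=\lambda^r\ell$. First consider a word over $V\times\Sigma$ of length less than $\lambda_0\ell_0m$. For each $a\in V$, mark every $\lceil m\rceil$th letter tagged $a$. The tags of the marks form a word of length less than $\lambda_0\ell_0$, which misses at least a $\beta$ fraction of the base strings.

Suppose it misses $aa'$. Cut the word at the first mark tagged $a$, or after its end if there is none. Fewer than $m$ letters tagged $a$ precede the cut, and fewer than $m$ letters tagged $a'$ follow it. An occurrence of $(a,s)(a',s')$ has $(a,s)$ before the cut or $(a',s')$ after it. By induction, both are impossible for at least a $1/4-1/20=1/5$ fraction of the sampled pairs. So the word misses at least a $\beta/5$ fraction of the pieces.

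Finally, consider a word over the new alphabet of length less than $\lambda q\ell_0m$. At least $\epsilon'q$ of the tags $i$ occur in it fewer than $\lambda_0\ell_0m$ times. It therefore contains at most a $2/5+1/20<1/2$ fraction of the new strings. □

### 4.2 The Covering Instance

Take $r$ large and let $H=C^r$. Then $L,d\le H$ and $\lambda^r\ell\le H|\Sigma|$. Below, $o(1)$ tends to zero as $r\to\infty$, uniformly in $\varphi$. Set

$$K=H^{13},\qquad D=H^{18},\qquad\mu=\lceil14\ln H\rceil,\qquad\Gamma=\mu\binom DK^{d}\frac KD .$$

Note that $\Gamma\ge D$. For $1\le i\le L$, let $N_i$ be an integer between $e^{(L-i)\Gamma}$ and $2e^{(L-i)\Gamma}$. Let $N=\prod_iN_i$.

Each string $s\in\mathcal S$ has its own *block* of elements,

$$\mathcal U_s=\prod_{i=1}^L\big(\mathbb Z_{N_i}\times\{1,\dots,D\}\big).$$

Fixing the $\mathbb Z_{N_i}$ component of coordinate $i$ defines a *cell* of level $i$. Fixing the other component as well defines one of the $D$ *slots* of that cell. There are three kinds of items.

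*Filters.* Each element has an item of cost $1/Q$. It is empty with probability $p_0=KN_1/(16|\mathcal U_s|)$, and otherwise covers that element.

*Backups.* Each element has an item of cost $H^3$ that always covers it.

*Letter items.* Suppose letter $a$ occurs at position $i_h$ of string $s_h$, for $h=1,\dots,d$. For each $g\in\mathbb Z_N$ and each choice of $K$-subsets $A_1,\dots,A_d$ of $\{1,\dots,D\}$, there is a *bundle* of $M$ identically distributed items with letter $a$. Each costs $c=\mu/(NM)$.

In block $s_h$, such an item has *level* $i_h$ and is *aimed at* cell $g\bmod N_{i_h}$ of that level. It gives *mass* $cN_{i_h}$ to every element in the slots $A_h$ of this cell. Its state is $\{u\}$ with probability equal to the mass it gives $u$, and is empty with the remaining probability.

We take $M$ to be $100\mu^2Q^2$ times the number of bundles. A letter item has total mass at most $\mu Q/M$, so

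$$\sum_{\text{letter items}}(\text{total mass})^2\le0.01. \tag{7}$$

Counting bundles shows that the items of each level give each element a total mass of exactly $\Gamma$. The instance has $R=1$, and

$$k\le\exp\exp(H^{O(1)}),\qquad n\le|\Sigma|^{O(1)}\exp\exp(H^{O(1)}). \tag{8}$$

The idea is that exhausting the levels below $i$ leaves a few random survivors in each cell of level $i$. An item of level $i$ reaches only a $K/D$ fraction of a cell, so it is of little use until these survivors are known. Thus the letters of a string must be paid for in order. Cells of different levels cut across each other, which prevents a strategy from working on different parts of a block at different levels.

**Lemma 6.** *If $\varphi$ is satisfiable, then $\mathsf{OPT}=O(\ell\log H)$.*

*Proof.* Choose all filters, at total cost 1. Fix an occurrence of each string in a word of length at most $\ell$, and go through the positions of the word. At a position holding $a$, call block $s$ *active at level $i$* if the $i$th letter of $s$ is matched to this position.

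In each level-$i$ cell of such a block, select $K$ slots. If the cell has at most $K$ uncovered elements, let the selected slots include all of them. For the other occurrences of $a$, select slots arbitrarily. For every $g\in\mathbb Z_N$, choose the remaining items of the bundle that matches these selections. This costs at most $\mu$. Afterwards, every element in a selected slot has received mass at least $\mu$ from level $i$.

Next, *search* for each uncovered element of an active block: choose the level-$i$ items that give it mass, until it is covered or none remain. A search has expected cost at most $1/N_i$. The searches ensure that when a block becomes active at level $i$, its uncovered elements have received the full mass $(i-1)\Gamma$ of the lower levels.

We bound the number of searches in one cell of level $i$. Let $Z$ be the number of its elements that are missed by their filters and by all items of lower levels. Let

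$$\zeta=\frac{|\mathcal U_s|}{N_i}\,p_0\,e^{-(i-1)\Gamma}\le K/8 .$$

A letter item misses a set of elements with probability at most $e^{-x}$, where $x$ is the total mass it gives the set. Hence $E\binom Zj\le\zeta^j/j!$ for all $j$, and

$$E\big[Z\,\mathbf 1[Z>K]\big]\le(K+1)\,E\binom Z{K+1}\le\zeta(e/8)^K.$$

If $Z\le K$, every element searched for has survived its filter and mass $(i-1)\Gamma+\mu$. By (1), the expected number of such elements is at most $\zeta e^{-\mu}$. So the expected number of searches in the cell is at most $\zeta(e/8)^K+\zeta e^{-\mu}\le1/H$.

Each of the $d|\Sigma|$ pairs $(s,i)$ thus has expected search cost at most $1/H$. The total is at most $|\Sigma|\le\ell$.

At the end, a block has at most $Ke^{-\Gamma}$ uncovered elements in expectation. Their backups cost at most $|\mathcal S|H^3Ke^{-\Gamma}\le\ell$ in expectation. □

### 4.3 Extracting a Word from a Strategy

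Fix a deterministic strategy. Give it all the filters for free at the start, and stop it before its cost exceeds $B=\lambda^r\ell/4$.

We pass to the *independent model*, in which a letter item that gives mass $x$ to $u$ contains $u$ with probability $1-e^{-x}$, independently for different $u$. The strategy stops if it sees a state with two or more elements. Bernoulli and Poisson variables of the same mean $x$ are within total variation distance $x^2$. So by (7), this change affects the probability of any event by at most $0.01$.

As in Crutchfield et al. (2008), we generate a run from independent exponential thresholds $\xi_u$ of mean 1. Element $u$ first appears in a letter item when the total mass it has received reaches $\xi_u$. Later appearances use separate coins.

From the run we form a random word $\omega$. Each letter $a$ gets an independent uniform offset $o_a\in(0,1/2]$. We write $a$ whenever the total spent on items with letter $a$ reaches one of $o_a,\ o_a+\frac12,\ o_a+1,\dots$. Then

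$$|\omega|\le2B+|\Sigma|<\lambda^r\ell. \tag{9}$$

Let $\mathcal E_s$ be the event that $\mathcal U_s$ is covered by filters and letter items, and that at most $H^3$ is spent on the letters of $s$.

**Lemma 7.** *In the independent model, $P(\omega\text{ contains }s)\ge P(\mathcal E_s)-o(1)$ for every $s\in\mathcal S$.*

*Proof.* Let $s=a_1\cdots a_L$. We consider only the chosen items with letters in $s$, and only while their total cost is at most $H^3$. Since $c\le H^{-4}/2$, consecutive groups of $\lfloor H^{-4}/c\rfloor$ such items form at most $T=3H^7$ *epochs*, each of cost at most $H^{-4}$.

For a cell $\kappa$ of level $i$, let $\mathrm{next}_\kappa(t)$ be the first $t'\ge t$ such that the items aimed at $\kappa$ in epochs $t,\dots,t'$ cost at least $1/(2N_i)$. Its value is $\infty$ if there is no such $t'$. For an element $u$ with cells $\kappa_1,\dots,\kappa_L$, define

$$\tau_0(u)=1,\qquad\tau_i(u)=\mathrm{next}_{\kappa_i}(\tau_{i-1}(u)).$$

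Call $u$ *timely* if $\tau_L(u)<\infty$. Let $f$ be the fraction of $\mathcal U_s$ that is timely.

*Step 1: given the run, $\omega$ contains $s$ with probability at least $f-4/H$.*

A uniformly random $u\in\mathcal U_s$ has independent uniform cells. Suppose an amount $x$ is spent on $a_i$ in epochs $t,\dots,t'$. Then

$$P(\mathrm{next}_{\kappa_i}(t)\le t')\le\min(1,2x).$$

The right side equals the probability that $a_i$ is written during these epochs, and it is non-increasing in $t$.

Let $\tau_0'=1$, and let $\tau_i'$ be the first epoch, no earlier than $\tau_{i-1}'$, in which $a_i$ is written. The letters of $s$ have independent offsets. By induction on $i$, we get $P(\tau_i'\le t')\ge P(\tau_i(u)\le t')$ for all $t'$. So $\tau_L'<\infty$ with probability at least $f$.

In that case $\omega$ contains $s$, unless two distinct letters of $s$ are written in the same epoch. If epoch $t$ costs $x_t$, this exception has probability at most $\sum_t(2x_t)^2\le4/H$.

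It remains to show that $E[f]\ge P(\mathcal E_s)-o(1)$. We first show that most of the hardest elements are timely, and then transfer this to the whole block.

*Step 2: hard elements.*

Let $U_0=\mathcal U_s$. For $i\ge1$, let $h_i=(i-1)\Gamma+1$, and let $U_i$ consist of the elements that survive their filters and have $\xi_u>h_i$. Put $m_i=E|U_i|$. For $i\ge1$,

$$m_i=\frac{KN_1}{16}e^{-h_i}\ge\frac{KN_i}{100}.$$

An element of $U_i$ *passes level $i$* when the strategy commits to the item that brings its mass to at least $h_i$. At this moment the item's mass is counted, but its state has not been seen. All elements pass level 0 at the start, before the filters are seen.

Given $U_i$ with $i\ge1$, the values $\xi_u-h_i$ for $u\in U_i$ are independent exponentials. The run does not depend on the value for $u$ until after $u$ passes level $i$. We may therefore draw each value just after its element passes, breaking ties in a fixed order. This gives the following property, which also holds for $i=0$.

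> $(*)$ For $i'>i$, an element that passes level $i$ belongs to $U_{i'}$ with probability $m_{i'}/m_i$, conditionally on $U_i$, the run so far, and the values drawn earlier.

An element passes level $i$ *cleanly* if by then it has received mass at most $1/4$ from the levels above $i$. Let $C_i\subseteq U_i$ be the set of elements that pass levels $0,\dots,i$ cleanly. Thus $C_0=U_0$.

Let $u\in C_i$ with $i\ge1$. The lower levels supply mass at most $(i-1)\Gamma$. By cleanliness at levels $i-1$ and $i$, element $u$ receives mass at least $1/2$ from level $i$ between passing these two levels. The items that supply this mass are aimed at its cell and cost at least $1/(2N_i)$. By induction, $\tau_i(u)$ is at most the epoch in which $u$ passes level $i$, and its value is determined by that moment. In particular, all elements of $C_L$ are timely.

*Step 3: on $\mathcal E_s$, we have $|C_L|\ge(1-o(1))m_L$, except with probability $o(1)$.*

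For $1\le i<i'$, the number of elements of $U_i$ in a slot of level $i'$ is binomial, with mean

$$\frac{m_i}{N_{i'}D}\ge\frac{e^\Gamma}{200H^5}.$$

There are at most $2L^2De^{L\Gamma}$ such counts. By Chernoff bounds, with probability $1-o(1)$ each is at most twice its mean. Also with probability $1-o(1)$, we have $|U_i|=(1\pm o(1))m_i$ for all $i$.

Condition on a set $U_i$ that satisfies the slot bounds. An item of level $i'>i$ gives $U_i$ a total mass of at most

$$cN_{i'}\cdot K\cdot\frac{2m_i}{N_{i'}D}=\frac{2cm_i}{H^5}.$$

The items under consideration cost at most $H^3$ in all. So at most $8m_i/H^2$ elements pass level $i$ without being clean. By $(*)$, the expected number of these in $U_L$ is at most $8m_L/H^2$.

On $\mathcal E_s$, every element of $U_L$ passes every level. Summing over $i\le L\le H$ and applying Markov's inequality completes the step.

*Step 4: from $C_L$ to the whole block.*

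Let $f_i$ be the number of timely elements of $C_i$, divided by $m_i$. Then $f_0=f$ and $f_L=|C_L|/m_L$. We claim that, with probability $1-o(1)$,

$$f_{i+1}\le f_i+H^{-2}\qquad\text{for all }0\le i<L. \tag{10}$$

Timeliness depends on the future of the run, so we take a union bound over the possible futures. Fix $i$. A *table* assigns a function $\{1,\dots,T\}\to\{1,\dots,T,\infty\}$ to each cell of level above $i$. There are at most $2N_{i+1}$ such cells, so the number of tables is at most

$$(T+1)^{2TN_{i+1}}\le\exp(H^8N_{i+1}).$$

Fix a table. Say that it *accepts* $u\in C_i$ if the recursion starting from $\tau_i(u)$, with the table in place of the functions $\mathrm{next}_\kappa$, ends at a finite value. By Step 2, acceptance is determined when $u$ passes level $i$.

By $(*)$, the indicators of membership in $U_{i+1}$ of the successive accepted elements form an initial segment of a sequence of independent coins of bias $\rho=m_{i+1}/m_i$. Consider the event that, for some $x\le2m_i$, the first $x$ coins have more than $\rho x+m_{i+1}/H^2$ successes. By the maximal form of Bernstein's inequality, its probability is at most

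$$\exp\big(-m_{i+1}/(6H^4)\big)\le\exp(-H^9N_{i+1}/600).$$

So with probability $1-o(1)$, this event occurs for no $i$ and no table, and $|U_i|\le2m_i$ for all $i$. The table given by the actual run accepts exactly the timely elements of $C_i$. Since $C_{i+1}\subseteq C_i\cap U_{i+1}$, this proves (10).

By (10), $f\ge f_L-1/H$. Step 3 now gives $E[f]\ge P(\mathcal E_s)-o(1)$, and Step 1 finishes the proof. □

**Lemma 8.** *If $\varphi$ is unsatisfiable and $r$ is large enough, every strategy costs more than $B=\lambda^r\ell/4$ with probability at least $0.4$.*

*Proof.* It suffices to consider deterministic strategies. Work in the independent model. By (9) and Lemma 5, the word $\omega$ always contains at most half of the strings. By Lemma 7, the average of $P(\mathcal E_s)$ over $s\in\mathcal S$ is at most $1/2+o(1)$.

Suppose a run covers $\mathcal U$ within cost $B\le H|\Sigma|$. Recall that $d|\Sigma|=L|\mathcal S|$. The amount spent on the letters of $s$, averaged over $s$, is at most $dB/|\mathcal S|\le H^2$. The run uses at most $B/H^3\le|\mathcal S|/H$ backups. So $\mathcal E_s$ holds for at least a $1-2/H$ fraction of the strings.

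Such runs therefore have probability at most $1/2+o(1)$. In the original model, their probability is at most $0.51+o(1)\le0.6$. □

By Lemmas 6 and 8, the optimal costs in the two cases differ by a factor $\Omega(\lambda^r/\log H)$. For large $r$, this exceeds $\lambda^{r/2}=H^{\Omega(1)}$. Moreover, if $\varphi$ is satisfiable, Markov's inequality shows that an algorithm with ratio $\lambda^{r/2}$ costs at most $B$ with probability at least $0.9$. Running it on sampled states would decide $\varphi$ with bounded error.

It remains to choose $r$. Given a large constant $k$, take the largest $r$ for which the first bound in (8) is at most $k$. The reduction then takes polynomial time, and $\log\log k\le H^{O(1)}$.

Alternatively, take the largest $r$ for which the doubly exponential factors in (8) are at most $|\varphi|$. Then $r=O(\log\log\log|\varphi|)$, the instance has size $|\varphi|^{O(r)}$, and $\log\log n\le H^{O(1)}$. These two choices prove the following theorem.

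**Theorem 2.** *There is a constant $\varepsilon>0$ such that the following hold for Stochastic Set Cover with $R=1$, and hence for Stochastic Submodular Cover with $R=R_1=1$.*

1. *For every sufficiently large constant $k$, it is NP-hard to approximate $\mathsf{OPT}$ within $(\log\log k)^\varepsilon$ on instances with $k$ states. There is no approximation algorithm with this ratio unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *When $k$ is unrestricted, there is no $(\log\log n)^\varepsilon$-approximation algorithm unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(t^{O(\log\log\log t)})$.*

## References

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, *237*, 123–134.

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., & Naor, J. (2009). The online set cover problem. *SIAM Journal on Computing*, *39*(2), 361–370.

Brody, E. J. R., Diwan, H., Hellerstein, L., & Lidbetter, T. (2026). On extensions of the unanimous vote problem. *CoRR*, *abs/2609.36508*.

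Buchbinder, N., Chen, S., & Naor, J. (2014). Competitive analysis via regularization. In *Proceedings of SODA*.

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, *4*(3), 233–235.

Crutchfield, C., Dzunic, Z., Fineman, J. T., Karger, D. R., & Scott, J. H. (2008). Improved approximations for multiprocessor scheduling under uncertainty. In *Proceedings of SPAA*. Also *CoRR*, *abs/0802.2418*.

Deshpande, A., Hellerstein, L., & Kletenik, D. (2016). Approximation algorithms for stochastic submodular set cover with applications to Boolean function evaluation and min-knapsack. *ACM Transactions on Algorithms*, *12*(3), 42:1–42:28.

Goemans, M., & Vondrák, J. (2006). Stochastic covering and adaptivity. In *Proceedings of LATIN*.

Golovin, D., & Krause, A. (2011). Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, *42*, 427–486.

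Hellerstein, L., & Kletenik, D. (2018). Revisiting the approximation bound for stochastic submodular cover. *Journal of Artificial Intelligence Research*, *63*, 265–279.

Hellerstein, L., Kletenik, D., & Parthasarathy, S. (2021). A tight bound for stochastic submodular cover. *Journal of Artificial Intelligence Research*, *71*, 347–370.

Im, S., Nagarajan, V., & van der Zwaan, R. (2016). Minimum latency submodular cover. *ACM Transactions on Algorithms*, *13*(1).

Jiang, T., & Li, M. (1995). On the approximation of shortest common supersequences and longest common subsequences. *SIAM Journal on Computing*, *24*(5), 1122–1139.

Parthasarathy, S. (2018). Adaptive greedy algorithms for stochastic set cover problems. *CoRR*, *abs/1803.07639*.

Srinivasan, A. (2001). New approaches to covering and packing problems. In *Proceedings of SODA*.

Trevisan, L. (2001). Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*.

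Wolsey, L. (1982). An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, *2*, 385–393.
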